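# Nonsingularity and Polynomial Solvability of Quasi-Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Newton-type methods for quasi-variational inequalities are justified by the nonsingularity of the Jacobian of the optimality system. This condition says nothing about the effort needed to find a solution. We connect it with complexity by letting the variables of an affine problem be vectors of dimension $d$, with the same coupling matrices, arbitrary polyhedral constraints and additional convex quadratic terms. If the Jacobians of all versions of dimension $3d$ are nonsingular, then every version of dimension $d$ with a nonempty and bounded set of Karush–Kuhn–Tucker points can be solved in polynomial time. Such problems need not be monotone under any scaling. Conversely, for fixed coupling matrices, a single singular Jacobian makes solvability NP-complete once the dimension is part of the input. For irreducible coupling, all remaining cases are polynomial. For nonsingular coupling and bounded constraint sets, we show that every fixed coupling is polynomial, CLS-complete or PPAD-complete, and we give explicit criteria. The results apply to generalized Nash equilibrium problems with nonshared constraints.

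**Keywords** Quasi-variational inequality · Generalized Nash equilibrium problem · Nonsingularity · Linear complementarity problem · Computational complexity

**Mathematics Subject Classification** 65K10 · 90C33 · 68Q25

## 1 Introduction

This paper is about affine quasi-variational inequalities (QVIs) and the generalized Nash equilibrium problems (GNEPs) they contain. Many algorithms for these problems work on the Karush–Kuhn–Tucker (KKT) system [1,2]. Their analysis needs a nonsingular Jacobian, or a merit function whose stationary points are solutions. Dreves and Sagratella [3] showed that, for linear constraints, nonsingularity for all positive multipliers is equivalent to the $P_0$ property of a reduced matrix $M$. They also showed that this property excludes nonoptimal stationary points.

Two questions remain. Does nonsingularity lead to an efficient algorithm? And if it fails, is this a defect of the reformulation, or is the problem itself hard?

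The first question contains the linear complementarity problem (LCP) with a $P$ matrix, whose complexity is open. Interior point methods are polynomial in the input size and the handicap of the matrix [4], but the handicap can be exponential [5]. E.-Nagy and Végh [6] replace it by the best handicap attainable under diagonal scaling; see also [7]. It then remains to know when this number is small. Concerning the second question, monotone QVIs are PPAD-complete in general [8], and hardness is known for certain combinations of zero-sum and coordination games [9]. These results do not decide the complexity of a given coupling structure.

Our starting point is the class of games in [3, Theorem 6.1]. There the players choose vectors, and their influence on each other is given by scalar coefficients. Any affine QVI has such vector versions, in every dimension $d$. We prove the following.

1. Nonsingularity in dimension $3d$ implies polynomial solvability in dimension $d$, provided that the KKT points form a nonempty bounded set. The coupling matrices are part of the input. For $d=1$ we obtain a polynomial class of $P$ matrix LCPs that strictly contains the diagonally stable matrices.
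2. For a fixed irreducible $M$ and unrestricted dimension, solvability can be decided in polynomial time if all Jacobians are nonsingular. Otherwise it is NP-complete.
3. For a fixed nonsingular $M$ and bounded constraint sets, a solution always exists. Finding one is polynomial, CLS-complete or PPAD-complete, according to an explicit criterion.

The main step toward the first result is a scaling theorem. It shows that a bound involving only three Newton systems at a time yields one scaling under which all Newton systems are polynomially bounded. We do not settle the general $P$ matrix LCP.

Several ingredients have predecessors. Proposition 3.2 is a semidefinite version of theorems in [10,11], and the hierarchy of dimensions parallels the gap between the structured singular value and its scaling bound [12]. For a single matrix, Lemma 4.2 is a weak form of a result of Rump [13]. Scalings obtained from cycle products are used for linear programming in [14], and the search for a scaling during an interior point method appears in [6,14]. Lemma 6.2 adapts the construction of Bernasconi and Castiglioni [15]; we claim no novelty for it.

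The paper is organized as follows. Section 2 defines the problems and the assumption. In Sect. 3, Proposition 3.1 shows that the assumption is necessary and sufficient for both nonsingularity and stationarity, and Example 3.1 separates it from monotonicity. Section 4 contains the scaling theorem, Theorem 4.1, and the polynomial algorithm, Theorem 4.2. The dichotomy is Theorem 5.1 in Sect. 5, and the classification for bounded sets is Theorem 6.1 in Sect. 6. Section 7 treats GNEPs.

## 2 Problem Definition, Assumptions and Motivation

A QVI asks for $x\in K(x)$ with $F(x)^\top(y-x)\ge0$ for all $y\in K(x)$, where $K(x)=\{y:g(y,x)\le0\}$. Put $h(x)=g(x,x)$ and $L(x,\lambda)=F(x)+\nabla_yg\,\lambda$. The KKT system has the two reformulations

$$\Psi(x,\lambda)=\begin{pmatrix}L(x,\lambda)\\ \varphi(\lambda,-h(x))\end{pmatrix}=0,\qquad H(x,\lambda,w)=\begin{pmatrix}L(x,\lambda)\\ h(x)+w\\ \lambda\circ w\end{pmatrix}=0,\quad \lambda,w\ge0,$$

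where $\varphi(a,b)=\sqrt{a^2+b^2}-a-b$ acts componentwise. We use six facts from [3], with the numbering given there:

- (F1) every stationary point of $\frac12\|\Psi\|^2$ is a zero of $\Psi$;
- (F2) every stationary point of $\frac12\|H\|^2$ with $\lambda,w\ge0$ is a zero of $H$;
- (F3) every stationary point of $\frac12\|\Psi\|^2$ with $\lambda\ge0$ and $h(x)\le0$ is a zero of $\Psi$;
- (F4) every stationary point of $\frac12\|\Psi\|^2$ subject to $\lambda\ge0$ is a zero of $\Psi$;
- (F6) $JH$ is nonsingular whenever $\lambda,w>0$;
- (F7) $J\Psi$ is nonsingular whenever $\lambda>0$ and $h(x)<0$.

For affine data, all six hold if $JF$ is nonsingular and $Jh\,JF^{-1}\nabla_yg$ is a $P_0$ matrix [3, Propositions 3.1–3.3 and 4.4, Theorem 3.1].

A *template* consists of a nonsingular matrix $Q\in\mathbb R^{n\times n}$ and matrices $A,B\in\mathbb R^{m\times n}$. Its reduced matrix is

$$M:=BQ^{-1}A^\top .$$

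An *instance of dimension $d$* has variables $x_1,\dots,x_n\in\mathbb R^d$. The template matrices act blockwise, so that $(Bx)_i=\sum_jB_{ij}x_j$. The data are a vector $q$ and, for each $i=1,\dots,m$,

- a convex quadratic *cost* $\frac12z_i^\top P_iz_i+r_i^\top z_i$ on $\mathbb R^d$, with $P_i$ symmetric;
- a polyhedron $C_i=\{z_i\in\mathbb R^d:E_iz_i\le b_i\}$, which may be all of $\mathbb R^d$.

With block diagonal $P$ and $E$, the instance is the QVI

$$F(x)=Qx+q+A^\top(PBx+r),\qquad g(y,x)=E\big(A(y-x)+Bx\big)-b. \tag{1}$$

Every affine QVI with nonsingular $JF$ is an instance of dimension one of its own template, with $P=0$, $r=0$ and $E=I$. In higher dimensions, the coordinates may stand for periods, goods or locations.

Since the constraints are linear, the solutions are exactly the $x$-parts of KKT points. They have the form $x=-Q^{-1}(q+A^\top\xi)$, where

$$z=-BQ^{-1}q-M\xi,\qquad \xi_i\in P_iz_i+r_i+\mathcal N_{C_i}(z_i), \tag{2}$$

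and $\mathcal N$ denotes the normal cone. If $JF$ is nonsingular, eliminating $x$ turns the KKT system into an LCP with the matrix

$$\widehat M:=EB\,JF^{-1}A^\top E^\top .$$

A nonzero $\xi=(\xi_1,\dots,\xi_m)$ with $\xi_i\in\mathbb R^d$ is *reversed* by $M$ if $\langle\xi_i,(M\xi)_i\rangle<0$ whenever $\xi_i\ne0$. Our assumption is:

- (N$_d$) $M$ reverses no vector with components in $\mathbb R^d$.

Condition (N$_1$) is the $P_0$ property [16], and (N$_{d+1}$) implies (N$_d$). Directly from the definition, (N$_d$) holds if and only if $(M_{ij}\langle u_i,u_j\rangle)_{i,j}$ is a $P_0$ matrix for all $u_1,\dots,u_m\in\mathbb R^d$. In particular, it is invariant under transposition.

We call $M$ *diagonally semistable* if $DM+M^\top D$ is positive semidefinite for some positive diagonal $D$, and *diagonally stable* if this matrix can be made positive definite. The *blocks* of a matrix are the irreducible diagonal blocks of its block triangular form.

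In statements on complexity all data are rational, and $\mathrm{poly}$ denotes a polynomial in the input size. We use the following standard rounding argument.

- (R) Suppose that we know a point of a rational polyhedron with $\lambda,s\ge0$ and $\lambda^\top s\le2^{-\mathrm{poly}}$, for a sufficiently large polynomial. Select the smaller member of each pair $(\lambda_k,s_k)$, and minimize the sum of the selected variables over the polyhedron. The optimal value has polynomial encoding length and is therefore zero. This gives a complementary point in polynomial time.

## 3 Stationarity and Nonsingularity Results for QVIs

We first pass from $M$ to $\widehat M$.

**Lemma 3.1** *Let an instance of dimension $d$ be given.*

*(a) If $M$ satisfies (N$_{ed}$) for an integer $e\ge1$, then $JF$ is nonsingular and $\widehat M$ satisfies (N$_e$).*

*(b) If $DM+M^\top D$ is positive semidefinite for a positive diagonal $D$, then $\widehat D\widehat M$ is positive semidefinite, where $\widehat D$ repeats $D_i$ for all rows of $E_i$.*

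**Proof** Let $x$ and $\lambda$ have entries in $\mathbb R^e$ and satisfy $JF\,x+A^\top E^\top\lambda=0$. Put $z=Bx$ and $\xi=Pz+E^\top\lambda$. Then $\xi_i\in\mathbb R^{ed}$ and $z=-M\xi$, so

$$-\langle\xi_i,(M\xi)_i\rangle=\langle z_i,P_iz_i\rangle+\sum_k\langle\lambda_k,(Ez)_k\rangle, \tag{3}$$

where $k$ runs over the rows of $E_i$.

For $\lambda=0$, the right-hand side is positive whenever $\xi_i=P_iz_i\ne0$. Thus $\xi=0$, and $Qx=-A^\top\xi$ gives $x=0$. Hence $JF$ is nonsingular, and in general $Ez=-\widehat M\lambda$.

If $\widehat M$ reverses $\lambda$, then (3) is positive for some $i$, and also for every $i$ with $\xi_i\ne0$. So $M$ reverses $\xi$, which proves (a).

The hypothesis of (b) implies (N$_d$). Take $e=1$, multiply (3) by $D_i$ and sum over $i$. □

In [3], the $P_0$ property is shown to be sufficient for the stationarity facts. When the data vary, it is also necessary.

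**Proposition 3.1** *Let a template and a dimension $d$ be given. Any one of the facts (F1)–(F4), (F6), (F7) holds for all instances of dimension $d$ if and only if $M$ satisfies (N$_d$).*

**Proof** Sufficiency follows from Lemma 3.1 with $e=1$.

Conversely, let $M^\top$ reverse $\xi$. Take $P=0$ and $r=0$. Put $E_i=\xi_i^\top$ if $\xi_i\ne0$, and impose no constraint otherwise. Then $\widehat M^\top\mathbf 1=-\rho$ with $\rho>0$.

At $x=0$, the values of $L$ and $h$ can be prescribed through $q$ and $b$. Prescribe $L=Q^{-\top}B^\top E^\top\mathbf 1$, so that $EAL=-\rho$.

For $H$, choose $\lambda,w>0$ with $\lambda_i^2w_i=1$ and $\lambda_iw_i^2=\rho_i$, and prescribe $h=-w-\mathbf 1$. Then $JH^\top H=0$ and $H\ne0$.

For $\Psi$, write $(\lambda_i,-h_i)=\varrho_i(\cos\vartheta_i,\sin\vartheta_i)$ with $\varrho_i>0$ and $0<\vartheta_i<\pi/2$. Then $\varphi_i<0$, and the two partial derivatives of $\varphi_i$ are $\cos\vartheta_i-1$ and $\sin\vartheta_i-1$. Their ratio takes every positive value. We can therefore arrange

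$$(\sin\vartheta_i-1)\varphi_i=1,\qquad(\cos\vartheta_i-1)\varphi_i=\rho_i .$$

This gives $J\Psi^\top\Psi=0$ and $\Psi\ne0$, with $\lambda>0$ and $h<0$. The Jacobians are singular at these points, so each of the six facts fails for some instance. □

From dimension $m$ on, the condition reduces to linear matrix inequalities.

**Proposition 3.2** *The following are equivalent: $M$ satisfies (N$_m$); $M$ satisfies (N$_d$) for all $d$; every block of $M$ is diagonally semistable.*

**Proof** Let the blocks be diagonally semistable, and let $\xi\ne0$. Among the blocks meeting the support of $\xi$, choose one, with index set $I$, whose rows vanish on the columns of the others. Then $\sum_{i\in I}D_i\langle\xi_i,(M\xi)_i\rangle\ge0$, so $\xi$ is not reversed.

Conversely, (N$_m$) passes to principal submatrices, so let $M$ be irreducible. The diagonals of the matrices $MX$, with $X$ symmetric positive semidefinite, form a convex cone. Every such $X$ is a Gram matrix, so this cone contains no strictly negative vector. Separation gives a nonzero diagonal $D\ge0$ with $DM+M^\top D$ positive semidefinite.

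If $D_j=0$, then column $j$ of this matrix vanishes. Thus $M_{ij}=0$ whenever $D_i>0=D_j$. Irreducibility forces $D>0$. □

In small dimensions the condition is strictly weaker.

**Example 3.1** Define $U,W\in\mathbb R^{16\times4}$ by listing the pairs of corresponding rows:

$$(e_a,\,e_b),\ \ (e_a,\,-e_b)\quad(a<b),\qquad (e_a-e_{a+1},\,e_a+e_{a+1})\quad(a\bmod4).$$

Then $U$ has rank four and $U^\top W$ is skew-symmetric. Hence there is a skew-symmetric $Z$ with $ZU=W$. Let $M_0=Z+\Pi$, where $\Pi$ is the orthogonal projection onto the kernel of $U^\top$.

Suppose $\langle\xi_i,(M_0\xi)_i\rangle\le0$ for all $i$. The sum of these products is $\|\Pi\xi\|^2$. So all of them vanish, and $\xi=UX$ with $X_1,\dots,X_4\in\mathbb R^d$. Their vanishing says that the $X_a$ are orthogonal and of equal length. For $d=3$ this forces $\xi=0$.

By compactness, $M=M_0-\varepsilon I$ is a $P$ matrix satisfying (N$_3$) for small $\varepsilon>0$. For $d=4$, an orthonormal $X$ gives a vector reversed by $M$. Thus no positive diagonal scaling of $M$ is positive semidefinite.

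## 4 Polynomial Solvability of QVIs

Let $R$ be a $P$ matrix of order $l\ge2$. A *state* is a vector $t\in\mathbb R^l_{++}$. With $T=\operatorname{diag}(t)$, define

$$S(t):=T^{1/2}(R+T)^{-1}T^{1/2},\qquad \Gamma_{ij}:=\sup_t|S_{ij}(t)| .$$

The matrix $S(t)$ solves the scaled Newton system of an interior point method. Replacing $R$ by $D^{-1}RD$, with $D$ positive diagonal, replaces $S_{ij}$ by $S_{ij}D_j/D_i$. We want one such scaling that bounds all states simultaneously.

**Lemma 4.1**

*(a) We have $\Gamma_{ii}=1$ and $\Gamma_{ij}<\infty$. For rational $R$, $\Gamma_{ij}\le2^{\mathrm{poly}}$.*

*(b) If $k\notin\{i,j\}$, an arbitrary change of $t_k$ changes $S_{ij}(t)$ by at most $4\Gamma_{ik}\Gamma_{kj}$.*

**Proof** Write $t^J=\prod_{k\in J}t_k$. Then $\det(R+T)=\sum_Jt^J\det R_{J^cJ^c}$, and all coefficients are positive. The entry $S_{ii}$ is the share of the terms with $i\in J$, so $\Gamma_{ii}=1$.

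For $i\ne j$, the cofactor in $S_{ij}$ has the form $\sum_{J\not\ni i,j}c_Jt^J$, where each $c_J$ is a minor of $R$ up to sign. Since $\sqrt{t_it_j}\,t^J\le t^{J\cup\{i\}}+t^{J\cup\{j\}}$, part (a) follows.

For (b), let $V=(R+T)^{-1}$ at $t_k=0$. Then $V_{kk}>0$, and

$$(R+T)^{-1}=V-\frac{t_k}{1+t_kV_{kk}}V_{\bullet k}V_{k\bullet}.$$

So $S_{ij}$ varies by at most $\sqrt{t_it_j}\,|V_{ik}V_{kj}|/V_{kk}$. This number equals $4|S_{ik}S_{kj}|$ at $t_k=1/V_{kk}$. □

The next lemma is the only place where (N$_3$) is used.

**Lemma 4.2** *Let $R$ satisfy (N$_3$), and let $t^1,t^2,t^3$ be states. Let $i_1,\dots,i_p$ be distinct indices, put $i_{p+1}=i_1$, and let $c(1),\dots,c(p)\in\{1,2,3\}$. Then*

$$\prod_{a=1}^p|S_{i_ai_{a+1}}(t^{c(a)})|\le p^p .$$

**Proof** Suppose that the factors $\sigma_a$ have geometric mean $\sigma>p$. Choose $\rho_a>0$ with $\sigma_a\rho_{a+1}=\sigma\rho_a$, cyclically. Let $\theta_1,\dots,\theta_p$ be independent and uniform on $[-1,1]$.

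Define $v$, with components in $\mathbb R^3$, by $v_{i_{a+1}}=\theta_a\rho_{a+1}e_{c(a)}$, all other components being zero. For each coordinate $c=1,2,3$ put

$$u^c=S(t^c)v^c,\qquad \xi^c=\operatorname{diag}(t^c)^{-1/2}u^c .$$

Then $\xi_i^c(R\xi^c)_i=u_i^c(v_i^c-u_i^c)$, and hence

$$\langle\xi_i,(R\xi)_i\rangle=\langle u_i,v_i\rangle-\|u_i\|^2 . \tag{4}$$

Coordinate $c(a)$ of $u_{i_a}$ is $\pm\sigma\rho_a\theta_a$ plus a term independent of $\theta_a$. So $\|u_{i_a}\|\le\rho_a$ has probability at most $1/\sigma<1/p$. For some choice of $\theta$ we therefore have $\|u_{i_a}\|>\rho_a\ge\|v_{i_a}\|$ for all $a$.

Then (4) is negative at every $i_a$. At the other indices it equals $-\|u_i\|^2$. Thus $R$ reverses $\xi$, a contradiction. □

A product of numbers $\Gamma_{ij}$ along a cycle may involve a different state for every factor. We show that three states are enough. The idea is that an index which matters for two distant factors provides a shortcut.

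**Theorem 4.1** *Let $R$ be a $P$ matrix of order $l\ge2$ that satisfies (N$_3$), and put $\gamma=1728\,l^2$. There are numbers $1\le D_i^*\le(\max_{j,k}\Gamma_{jk})^l$ such that*

$$|S_{ij}(t)|\,D_j^*/D_i^*\le\gamma\qquad\text{for all } i,j \text{ and all states } t .$$

**Proof** The *weight* of a closed walk $i_1,\dots,i_p,i_1$ is $\prod_a\Gamma_{i_ai_{a+1}}$. Repeated indices are allowed, and we only consider walks of positive weight.

Suppose there are three states such that every arc $(i,j)$ of the walk has $|S_{ij}|\ge\vartheta\Gamma_{ij}$ in one of them. Decomposing the walk into cycles and applying Lemma 4.2 gives

$$\text{weight}\le\big(\min\{p,l\}/\vartheta\big)^p . \tag{5}$$

For $p\le3$ we can let $\vartheta$ tend to one, so the weight is at most $27$. We prove by induction that it is at most $27\gamma^{p-3}$ for $p\ge3$.

Let $p\ge4$. Call $k$ *relevant* for the arc $(i,j)$ if

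$$\Gamma_{ik}\Gamma_{kj}\ge\Gamma_{ij}/(8l).$$

Both $i$ and $j$ are relevant. We distinguish two cases.

(a) Some $k$ is relevant for two arcs that are not cyclically consecutive. Insert $k$ into both arcs and split the walk at $k$. This gives two closed walks of lengths $p_1,p_2\ge3$ with $p_1+p_2=p+2$, so both are shorter than $p$. The original weight is at most

$$(8l)^2\cdot27\gamma^{p_1-3}\cdot27\gamma^{p_2-3}=27\gamma^{p-3}.$$

(b) Nonconsecutive arcs have disjoint sets of relevant indices. Color the arcs with three colors so that consecutive arcs get different colors. For each arc $(i,j)$ choose a state with $|S_{ij}|\ge\frac34\Gamma_{ij}$. Arcs of one color have disjoint relevant sets. So there is one state per color that agrees with each chosen state on the relevant set of its arc.

Pass from a chosen state to the state of its color, one coordinate at a time. Only irrelevant coordinates change. By Lemma 4.1(b), $S_{ij}$ changes by at most $l\cdot4\Gamma_{ij}/(8l)=\frac12\Gamma_{ij}$. Thus (5) holds with $\vartheta=\frac14$.

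The resulting bound is at most $4096\,l^2$ for $p=4$, at most $5120\,l^4$ for $p=5$, and at most $(4l)^{2(p-3)}$ for $p\ge6$. In each case it is below $27\gamma^{p-3}$. This completes the induction.

Consequently, no closed walk has a product of the numbers $\Gamma_{ij}/\gamma$ above one. Let $D_i^*$ be the largest such product over all walks starting at $i$, including the empty walk. It is attained on a path, and $\Gamma_{ij}D_j^*\le\gamma D_i^*$. □

The scaling $D^*$ need not be known in advance. This gives our first main result, in which the template is part of the input.

**Theorem 4.2** *There is a polynomial-time algorithm that solves every instance of dimension $d$ for which $M$ satisfies (N$_{3d}$) and the set of KKT points is nonempty and bounded. In particular, every LCP whose matrix is a $P$ matrix satisfying (N$_3$) can be solved in polynomial time.*

**Proof** We start with an LCP $s=R\lambda+c$, $\lambda,s\ge0$, $\lambda^\top s=0$, where $R$ is as in Theorem 4.1. The case $l=1$ is trivial.

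*Path following.* Put $\beta=2\gamma l+1$ and $\eta=1/(36\beta^2)$. Since $R$ is a $P$ matrix, linear programming gives a feasible point with $\lambda,s\ge\mathbf 1$. Let $v^0$ be its vector of products $\lambda\circ s$.

We follow targets $v(\tau)\ge\tau\mathbf 1$ in two phases. First $v_i(\tau)=\max\{v_i^0,\tau\}$, and $\tau$ increases from $\min_iv_i^0$ to $\max_iv_i^0$. Then $v(\tau)=\tau\mathbf 1$, and $\tau$ decreases. We maintain

$$s=R\lambda+c,\qquad\lambda,s>0,\qquad\|\lambda\circ s-v(\tau)\|_\infty\le\eta\tau . \tag{6}$$

In each step, move $\tau$ to $\tau'$ with $|\tau'-\tau|\le\eta\tau$, and compute the Newton step toward $v(\tau')$. Put $t_i=s_i/\lambda_i$ and

$$\rho_i=\frac{v_i(\tau')-\lambda_is_i}{\sqrt{\lambda_is_i}},\qquad u=T^{1/2}\Delta\lambda,\qquad u'=T^{-1/2}\Delta s .$$

Then $u=S(t)\rho$, $u'=\rho-u$ and $\|\rho\|_\infty\le3\eta\sqrt\tau$.

Suppose that all entries of $S(t)$ have modulus at most $2\gamma$. Then $\|u\|_\infty,\|u'\|_\infty\le3\eta\beta\sqrt\tau$. The relative changes $u_i/\sqrt{\lambda_is_i}$ and $u_i'/\sqrt{\lambda_is_i}$ have modulus below one, so positivity is preserved. The new products are $v(\tau')+u\circ u'$, and $\|u\circ u'\|_\infty\le\eta\tau/4$. So (6) is restored with room to spare.

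After polynomially many steps, $\tau\le2^{-\mathrm{poly}}$, and (R) gives a solution.

To control the encoding length, note that all products $\lambda_is_i$ lie between $2^{-\mathrm{poly}}$ and $2^{\mathrm{poly}}$. The smaller members of the pairs $(\lambda_i,s_i)$ determine the larger ones through a nonsingular principal submatrix of $R$. Hence all $\lambda_i$ and $s_i$ obey bounds of the same kind. We can therefore round $\lambda$ to polynomially many bits after each step, recompute $s$, and keep (6).

*Finding the scaling.* Run this method on the equivalent LCP with data $D^{-1}RD$ and $D^{-1}c$, starting with $D=I$. Before each step, test the bound $2\gamma$ by comparing the rational numbers $S_{ij}^2$ with $4\gamma^2$. If it fails for the entry $(i,j)$, double $D_i$ and restart.

If $D\le D^*$ before this update, then

$$2D_i<\Gamma_{ij}D_j/\gamma\le\Gamma_{ij}D_j^*/\gamma\le D_i^* .$$

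So $D\le D^*$ throughout. By Lemma 4.1(a) and Theorem 4.1, there are only polynomially many restarts.

*The QVI.* By Lemma 3.1, the KKT system is an LCP whose matrix $\widehat M$ satisfies (N$_3$). For $\varepsilon>0$, $\widehat M+\varepsilon I$ is a $P$ matrix satisfying (N$_3$). We use the following result [17]: if an LCP with a $P_0$ matrix has a nonempty bounded solution set, then the solutions $\lambda(\varepsilon)$ of the regularized problems stay bounded as $\varepsilon\downarrow0$.

By Cramer's rule, feasibility of a complementary basis depends on the signs of polynomials in $\varepsilon$. These have polynomial degree and encoding length, so their signs are constant on some interval $(0,\varepsilon_0]$ with $\varepsilon_0=2^{-\mathrm{poly}}$. Solve the LCP for $\varepsilon_0$. Its basis remains feasible for all smaller $\varepsilon>0$.

A limit point of $\lambda(\varepsilon)$ thus solves the original LCP with the same complementarity pattern. A solution with this known pattern is found by linear programming. □

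**Remark 4.1** Theorem 4.1 is false under (N$_1$) alone, even for $l=3$. Let

$$M_1=\begin{pmatrix}1&1&1\\1&1&1\\1&0&1\end{pmatrix}, \tag{7}$$

which is a $P_0$ matrix, and let $R=M_1+\varepsilon I$. As $\varepsilon\downarrow0$, we have $|S_{31}(\varepsilon,\varepsilon,1)|\sim1/(6\sqrt\varepsilon)$ and $|S_{13}(1,1,1)|\to1/5$. So the product $\Gamma_{13}\Gamma_{31}$, which no scaling changes, is unbounded.

## 5 Hardness Results for QVIs

From now on the template is fixed, and the dimension is part of the input. A reversed vector produces a negative curvature in the following sense.

**Lemma 5.1** *Let a rational matrix $Z$ reverse a vector with support $I$. There are $i\in I$, $J\subseteq I\setminus\{i\}$, nonzero rational vectors $u_j$ and a rational $\varepsilon>0$ with the following property. For $\widetilde Z=(Z_{jk}\langle u_j,u_k\rangle)_{j,k\in I}$, the matrix $\widetilde Z_{JJ}+\varepsilon I$ is a $P$ matrix, and*

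$$-\sigma:=\widetilde Z_{ii}-\widetilde Z_{iJ}(\widetilde Z_{JJ}+\varepsilon I)^{-1}\widetilde Z_{Ji}<0 .$$

**Proof** Let $u$ be a rational reversed vector with support $I$. Then $\widetilde Z\mathbf 1<0$, so $\widetilde Z$ has a negative principal minor. Choose one with a minimal index set $J\cup\{i\}$. Then $\widetilde Z_{JJ}$ is a $P_0$ matrix, and the determinant stays negative for small $\varepsilon$. □

**Theorem 5.1** *Fix a rational template.*

*(a) If (F6) fails for some instance, then deciding whether an instance has a solution is NP-complete.*

*(b) If (F6) holds for all instances and $M$ is irreducible, then one can find a solution, or show that there is none, in polynomial time.*

**Proof** For (b), $M$ is diagonally semistable by Propositions 3.1 and 3.2. By Lemma 3.1(b), $\widehat M$ is a $P_*(\kappa)$ matrix with $1+4\kappa=\max_iD_i/\min_iD_i$, which is a constant. The algorithm of [4] solves such an LCP, or detects that it is infeasible, in polynomial time.

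For (a), membership in NP follows by guessing the active constraints. By Proposition 3.1 we can apply Lemma 5.1 to $M$; let the vectors $u_j$ have dimension $d$. We simulate an arbitrary LCP with a symmetric matrix $Y$ of order $p$ and a vector $c$. After a positive scaling of $(Y,c)$, the matrix $Y+\sigma^{-1}I$ is positive semidefinite.

Use dimension $dp$, write $z_j=(z_j^1,\dots,z_j^p)$, and define $y_j\in\mathbb R^p$ by $y_j^k=\langle u_j,z_j^k\rangle$. Take $q=0$ and the following data:

- each $j\in J$ has the cost $\|y_j\|^2/(2\varepsilon)$ and no constraint;
- the index $i$ has the cost $\frac12y_i^\top(Y+\sigma^{-1}I)y_i+c^\top y_i$ and the constraint $y_i\ge0$;
- all other indices have neither cost nor constraint.

In (2) we then have $\xi_j^k=\mu_j^ku_j$ for $j\in J\cup\{i\}$, and $\xi_j=0$ otherwise. The equations $y=-\widetilde M\mu$ and $y_J=\varepsilon\mu_J$ give $y_i=\sigma\mu_i$. The remaining condition is

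$$0\in Yy_i+c+\mathcal N_{\mathbb R^p_+}(y_i),$$

which is the given LCP.

Finally, symmetric LCPs are NP-hard. For a subset sum instance $a^\top v=a_0$, take the LCP of the gradient of

$$\sum_j\big(v_j-\tfrac12v_j^2\big)+(t-t')(a^\top v-a_0)-\tfrac12(t^2+t'^2).$$

The derivatives with respect to $t$ and $t'$ add up to $-t-t'$. So feasibility forces $t=t'=0$ and $a^\top v=a_0$. Complementarity then says that $v$ is a $0$–$1$ vector. □

## 6 QVIs with Bounded Constraint Sets

Let $M$ be nonsingular, and let all $C_i$ be nonempty and bounded. With $G=M^{-1}$, and after a change of $r$, system (2) becomes

$$0\in(Gz)_i+P_iz_i+r_i+\mathcal N_{C_i}(z_i),\qquad i=1,\dots,m. \tag{8}$$

We denote this problem by VI$(G)$. It always has a solution, so the relevant complexity classes are PPAD and CLS $=$ PPAD $\cap$ PLS [18].

We say that a nonsingular diagonal matrix $D$, with entries of either sign, *symmetrizes* $G$ if $DG$ is symmetric. An irreducible matrix $G$ is of

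- *type I* if it is diagonally semistable;
- *type II* if it is not of type I, and some $D$ symmetrizes it such that the principal submatrix of $DG$ on $\{i:D_i<0\}$ is negative semidefinite or empty;
- *type III* otherwise.

The blocks of $G$ are the inverses of the blocks of $M$, and inversion preserves diagonal semistability. So all blocks of $G$ are of type I exactly when (F6) holds for all instances.

**Theorem 6.1** *Fix a rational template with nonsingular $M$. For instances with nonempty bounded sets $C_i$, finding an exact solution is*

*(a) possible in polynomial time if all blocks of $M^{-1}$ are of type I;*

*(b) CLS-complete if some block is of type II and none is of type III;*

*(c) PPAD-complete if some block is of type III.*

We need two lemmas. The first describes the problems that VI$(G)$ can simulate.

**Lemma 6.1** *Let $G$ be irreducible and not of type I. The variational inequality over a box with the map $v\mapsto Yv+c$ reduces to VI$(G)$ in polynomial time in each of these cases:*

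*(a) $Y$ is symmetric;*

*(b) $Y$ is arbitrary, and $G$ cannot be symmetrized;*

*(c) $Y=\begin{pmatrix}Y_1&W\\-W^\top&Y_2\end{pmatrix}$ with symmetric $Y_1,Y_2$, and $G$ is of type III and can be symmetrized.*

**Proof** Consider scalar variables $t_k$ in a box. Give each an *owner* $o(k)\in\{1,\dots,m\}$ and a vector $u_k$, such that the vectors of each owner are linearly independent. Put $z_i=\sum_{o(k)=i}t_ku_k$, and let $C_i$ be the image of the box. Then (8) is a variational inequality over the box with the matrix

$$\big(G_{o(k)o(k')}\langle u_k,u_{k'}\rangle\big)_{k,k'} .$$

Through the costs, we may add any linear term and any symmetric positive semidefinite matrix on the variables of one owner.

A *gadget* is such a system whose variables are divided into ports and inner variables, where the inner block is a $P$ matrix. For given values of the ports, the inner problem has exactly one solution [16]. If the ports are bounded and the inner box is large enough, this solution is the one of the linear system. The gadget then acts on its ports through the Schur complement. We use two gadgets.

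The *negative gadget* comes from Proposition 3.2 and Lemma 5.1, applied to $G$. It has one port, owned by some index $i$, and its Schur complement is $-\sigma<0$.

The *path gadget* belongs to a sequence $i_0,\dots,i_p$ of owners. Its vectors are $u_0=e_1$, $u_k=e_k+e_{k+1}$ for $0<k<p$, and $u_p=e_p$. The ports are $t_0$ and $t_p$. Its matrix is tridiagonal, and we add a large diagonal to the inner block. The off-diagonal entries $\alpha,\alpha'$ of the Schur complement are one common nonzero multiple of

$$\prod_kG_{i_{k-1}i_k}\qquad\text{and}\qquad\prod_kG_{i_ki_{k-1}},$$

respectively.

We now assemble these gadgets. Each main variable $v_k$ gets an owner and a coordinate of its own. Each gadget uses fresh coordinates, and its ports are set equal to rational multiples of main variables with the same owner. This preserves linear independence. The main variables then solve a variational inequality whose matrix is a diagonal matrix plus the contributions of all gadgets.

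For (a), let $i$ own all main variables. Attach to each of them a negative gadget with port $\vartheta v_k$, which contributes $-\sigma\vartheta^2I$ in total. For large $\vartheta$, the difference between $Y$ and the present matrix is positive semidefinite. We supply it through the cost.

For (b), we claim that some closed sequence through $i$ has $\alpha\ne\alpha'$. Otherwise, irreducibility gives $G_{kj}\ne0$ whenever $G_{jk}\ne0$. Moreover, the ratio $\alpha/\alpha'$ along a walk from $i$ to $j$ depends only on $j$. Calling it $D_j$, we obtain $D_jG_{jk}=D_kG_{kj}$, a contradiction.

The corresponding path gadget, with ports $v_k$ and $\vartheta v_{k'}$, contributes $\vartheta(\alpha-\alpha')$ to $Y_{kk'}-Y_{k'k}$. So we can match the skew-symmetric part of $Y$, and finish as in (a).

For (c), let $D$ symmetrize $G$. Neither $D$ nor $-D$ meets the condition of type II. So neither of the principal submatrices of $G$ on $\{D_i>0\}$ and on $\{D_i<0\}$ is a $P_0$ matrix. Hence there are negative gadgets with ports owned by $i$ and $j$, where $D_i>0>D_j$. A path gadget from $i$ to $j$ has $\alpha/\alpha'=D_j/D_i<0$.

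Let $i$ own the first group of main variables, and let $j$ own the second. Multiply the second group of rows of the target problem by $|\alpha'/\alpha|$, which does not change its solutions. Path gadgets now produce the off-diagonal blocks. The diagonal blocks are adjusted as in (a). □

The second lemma supplies the hard problems. Its second assertion is obtained by adapting [15].

**Lemma 6.2** *Affine variational inequalities over boxes are PPAD-hard. This remains true for matrices of the form in Lemma 6.1(c), that is, for stationary points of quadratic min-max problems.*

**Proof** We reduce from the PPAD-complete problem Pure-Circuit [19]. It asks for values in $\{0,1,\bot\}$ at $n$ nodes, each of which is the output of exactly one gate. A NOR gate outputs $1$ if both inputs are $0$, and $0$ if some input is $1$. A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$, and both equal the input if it lies in $\{0,1\}$.

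Define an affine map $\ell:\mathbb R^n\to\mathbb R^n$ as follows. The output $w$ of a NOR gate with inputs $u,v$ has $\ell_w(t)=t_u+t_v-3$. The two outputs of a PURIFY gate with input $u$ have the components $2-t_u$ and $4-t_u$. Call $t\ge0$ *good* if, for all $w$,

$$\ell_w(t)\ge1\Rightarrow t_w\le1,\qquad\ell_w(t)\le-1\Rightarrow t_w\ge5 .$$

Reading values at most $1$ as $0$, values at least $5$ as $1$, and all others as $\bot$ turns a good point into a solution of the circuit. With $\Omega=[0,6]^n$, a point $t\in\Omega$ is good if $\langle\ell(t),t-v\rangle\le1$ for all $v\in\Omega$. This proves the first assertion.

*A cubic min-max problem.* Let $\kappa\ge1$ be a polynomially bounded integer with $\|\ell(x)\|+\|J\ell^\top(x-y)\|\le\kappa$ and $\|x-y\|\le\kappa$ on $\Omega$. Put $N=36n+1$ and $r=23\kappa^2N$. Choose a polynomially bounded integer $\Lambda$ with

$$\Lambda-1>\kappa^2\big(1+8r(1+\ln(2r(\Lambda+1)))\big).$$

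For every node $w$ and every integer $k$ with $|k|\le r(\Lambda+1)$, introduce a minimizing variable $x^{wk}\in\Omega$ and a maximizing variable $y^{wk}\in\Omega$. Add minimizing variables $s_w\in[0,1]$. With $e^{wk}=x^{wk}-y^{wk}$ and $\tau_w=\frac1N\sum_k\|e^{wk}\|^2$, let

$$f=\sum_{w,k}\Big(s_w\langle\ell(x^{wk}),e^{wk}\rangle+\frac k{2r}\|e^{wk}\|^2\Big)+\Lambda\sum_ws_w\,\ell_w(\tau).$$

Consider a point that is stationary after the gradient is perturbed by a vector of norm at most $\varepsilon=1/(4r)$. We show that $\tau$ or some $x^{wk}$ is good. Assume that no $x^{wk}$ is good, and fix $w$. Dropping indices,

$$\nabla_xf=s\,\ell(x)+s\,J\ell^\top e+\mu e,\qquad-\nabla_yf=s\,\ell(x)+\mu e,$$

where $\mu=k/r+\delta_w$, and $\delta_w$ is independent of $k$ and satisfies $|\delta_w|\le\Lambda$. Test the stationarity condition for $x$ with $y$, and the one for $y$ with $x$. This gives

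$$|\mu|\,\|e\|\le s\kappa+\varepsilon . \tag{9}$$

If $k_0$ minimizes $|\mu|$, then $|\mu|\ge|k-k_0|/(2r)$ for all $k$. We draw three conclusions.

- If $s_w=0$, then (9) gives $\sum_k\|e^{wk}\|^2\le36n+1$. So $\tau_w\le1$.
- If $s_w=1$, consider the at least $2r$ indices with $|\mu|\le1$. If one of them had $\|e\|\le1/(3\kappa)$, the condition for $y$ would give $\langle\ell(x),x-v\rangle\le1$ on $\Omega$, and $x$ would be good. Hence $\tau_w\ge2r/(9\kappa^2N)\ge5$.
- By (9) and the choice of $\Lambda$, we have $\big|\sum_k\langle\ell(x^{wk}),e^{wk}\rangle\big|<\Lambda-1$. So $\ell_w(\tau)\ge1$ forces $s_w=0$, and $\ell_w(\tau)\le-1$ forces $s_w=1$.

Therefore $\tau$ is good.

*Reduction to degree two.* A cubic monomial is a linear combination of the cubes $(a\pm b\pm c)^3$ of its three factors. Up to quadratic terms, $f$ is thus a sum of polynomially many terms $-\omega\zeta^3$. Here $\omega>0$ is polynomially bounded, and $\zeta\in[0,36]$ is affine in the variables. Replace each such term by

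$$6\omega\delta\sum_{j=1}^{36/\delta}\Big(\tfrac12u_j^2-u_j(\zeta-j\delta)\Big),$$

with new minimizing variables $u_j\in[0,36]$. At a stationary point, $u_j=\max\{0,\zeta-j\delta\}$. The derivative with respect to $\zeta$ is then within $216\,\omega\delta$ of $-3\omega\zeta^2$. For an inverse polynomial $\delta$, the total gradient error is at most $\varepsilon$. □

**Proof of Theorem 6.1** The blocks of (8) can be solved one after the other, and each subproblem has a solution. The classes PPAD and PLS are closed under Turing reductions [20]. Conversely, the choice $C_j=\{0\}$ outside a block isolates that block. We may therefore assume that $G$ is irreducible.

Type I is covered by Theorem 5.1(b).

For the membership statements, it suffices to find a feasible point at which the gap function of (8) is at most $2^{-\mathrm{poly}}$. Indeed, linear programming duality then gives multipliers to which (R) applies. Such a point is obtained from an approximate fixed point of the projection map of (8). This map is Lipschitz continuous and computable in polynomial time, so the problem is in PPAD [21].

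Let $G$ be of type II, and split $z=(z_+,z_-)$ according to the signs of $D$. Then (8) is the stationarity system of $\min_{z_+}\max_{z_-}f$, where

$$f(z)=\tfrac12\langle z,DGz\rangle+\sum_iD_i\big(\tfrac12z_i^\top P_iz_i+r_i^\top z_i\big)$$

is concave in $z_-$. For $\varepsilon=2^{-\mathrm{poly}}$, put

$$\Phi(z_+)=\max_{z_-}\Big(f(z_+,z_-)-\tfrac\varepsilon2\|z_-\|^2\Big), \tag{10}$$

where the maximum is over the feasible $z_-$. The gradient of $\Phi$ has Lipschitz constant at most $2^{\mathrm{poly}}$. Both $\Phi$ and its gradient are computable by convex quadratic programming. Finding an $\varepsilon$-stationary point of $\Phi$ over a polytope is therefore in PLS [18]. Together with its maximizer, such a point has the required gap if $\varepsilon$ is small enough. So the problem is in CLS.

It is CLS-hard by Lemma 6.1(a), because computing a KKT point of a quadratic program over a box is CLS-complete [22].

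Type III is PPAD-hard by Lemma 6.1(b), (c) and Lemma 6.2. □

**Remark 6.1** For type II, the functions $\frac12\|\Psi\|^2$ and $\frac12\|H\|^2$ can have nonoptimal stationary points, but (10) is a substitute for them. For type III there is no substitute unless PPAD $=$ CLS. Any smooth function over a polytope, computable with its gradient in polynomial time and with exponentially bounded Lipschitz constants, whose approximate stationary points yield solutions would place the problem in PLS.

## 7 GNEPs

Let $B=(a_{\nu\mu})$ be an $N\times N$ interaction matrix with unit diagonal, and let $\beta_\nu>0$. Player $\nu$ chooses $x^\nu\in\mathbb R^d$ to solve

$$\min_{x^\nu}\ \frac{\beta_\nu}2\|x^\nu\|^2+(c^\nu)^\top x^\nu+\frac12(z^\nu)^\top P_\nu z^\nu\quad\text{s.t.}\quad z^\nu:=\sum_\mu a_{\nu\mu}x^\mu\in C_\nu .$$

For example, $z^\nu$ may be the pollution that reaches firm $\nu$. The constraints are not shared, and the pseudo-gradient need not be monotone.

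These games are the instances of the template $Q=\operatorname{diag}(\beta)$, $A=I$, $B$. Thus $M=B\operatorname{diag}(\beta)^{-1}$. A positive diagonal factor affects none of our conditions, so the preceding results give the following.

**Corollary 7.1** *Fix a rational irreducible $B$ and rational $\beta_\nu>0$.*

*(a) The facts (F1)–(F4), (F6), (F7) hold for all these games if and only if $B$ is diagonally semistable. In this case, one can find an equilibrium, or show that there is none, in polynomial time.*

*(b) Otherwise, deciding whether an equilibrium exists is NP-complete. If $B$ is nonsingular and the sets $C_\nu$ are nonempty and bounded, finding an equilibrium is CLS-complete or PPAD-complete, according as $B^{-1}$ is of type II or type III.*

After a change of variables, the games in [3, Theorem 6.1, case 2] with nonzero $\alpha_\nu$ have $a_{\nu\mu}=\alpha_\mu/\alpha_\nu$ and $P_\nu=0$. They belong to case (a), with $D=\operatorname{diag}(\alpha_\nu^2)$.

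**Example 7.1** Let three players affect each other cyclically, so that $z^\nu=x^\nu+a\,x^{\nu+1}$ with indices modulo three and $a>0$. Then $B$ is a $P$ matrix for every $a$, and all six facts hold in dimension one.

By symmetry, it suffices to test semistability with $D=I$. The symmetric part of $B$ has the eigenvalues $1+a$ and $1-a/2$, and $B^{-1}$ cannot be symmetrized. With bounded sets, the problem is therefore polynomial for $a\le2$ and PPAD-complete for $a>2$.

**Example 7.2** Let two players with $\beta_1=\beta_2=1$ each have a constraint and a cost on the sum $x^1+x^2$. The reduced matrix consists of ones, and the problem is polynomial.

Now give player 1 also a private constraint and cost on $x^1$. The reduced matrix becomes the $P_0$ matrix (7). It reverses the vector with components $(-\frac12,-10)$, $(-\frac12,9)$ and $(2,1)$. So the Jacobian can be singular in dimension two, and solvability is NP-complete when the dimension is unrestricted.

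## 8 Conclusions

We have related the nonsingularity of the KKT Jacobian to the complexity of affine QVIs. Nonsingularity in dimension $3d$ gives a polynomial algorithm in dimension $d$ when the KKT points form a nonempty bounded set, also for problems that no scaling makes monotone. For a fixed irreducible reduced matrix and unrestricted dimension, nonsingularity is exactly the condition for polynomial solvability, unless P $=$ NP. For a fixed nonsingular reduced matrix and bounded sets, the three types decide whether the problem is polynomial, CLS-complete or PPAD-complete.

Two cases are left open. The first is whether (N$_2$) can replace (N$_3$) in Theorem 4.1; our proof needs the third coordinate only for closed walks of odd length. The second concerns reducible reduced matrices that are singular and satisfy (N$_m$), for which Theorem 4.2 covers only the instances with a nonempty bounded set of KKT points.
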